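# Forming Majority-Vote Ensembles With One DNN per Accelerator Needs Near-Exhaustive Search in the Worst Case, Even When Every Vote Is Observed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Online ensemble formation learns which deep neural networks (DNNs) an edge server should run together. Existing methods try to avoid the exponential decision space by exploiting accuracy, diversity, or similarity. This article shows that no method can do so for every distribution of correlated errors. We consider $k$ accelerators that each store $m$ binary classifiers and have time to run one of them per task. For fixed $\eta>0$, large odd $k$, and $m\ge\operatorname{polylog}k$, we construct instances in which some majority-vote ensemble has accuracy $1-\eta$, yet a learner stays at accuracy at most $1/2+\eta$ for $m^{k/\operatorname{polylog}k}$ rounds. The learner may observe every vote, use any fusion rule, and compute without limit. Since there are only $m^k$ full ensembles, the exponent is optimal up to polylogarithmic factors. A learner that must take the majority of all $k$ accelerators can be held to accuracy $\eta$. The proof shows that rare tasks can cancel exactly all the information that typical tasks leak about the good ensemble. If the one-per-accelerator constraint is replaced by a limit on ensemble size, we obtain a weaker, superpolynomial bound. All bounds are unconditional.

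**INDEX TERMS** DNN ensemble formation, combinatorial semi-bandit, majority vote, ensemble diversity, lower bound

## I. INTRODUCTION

An edge server can store many more DNNs than it can run before a service deadline. It must therefore decide which DNNs vote, and it learns about this decision only by running them. Bai, Chen, and Xu [1] call this the DNN ensemble formation (DEF) problem. Their algorithm NeuE scores every ensemble in every time slot, and their variant NeuE-S scores only representatives of groups of similar ensembles. Behind this work lies an older question [2]: can a good ensemble be recognized from its members without trying nearly every combination?

The goal of this paper is to answer that question when the errors of the DNNs may be arbitrarily correlated. There are three natural reasons to expect a positive answer.

1) The first is feedback. NeuE learns from the utility of the whole ensemble, but the server also sees each vote. When the votes are independent, this extra feedback gives regret polynomial in the number of DNNs [4].

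2) The second is the simplicity of majority voting. It depends only on a sum, and changing one member moves that sum by at most one. Individual accuracies and low-order diversity measures might therefore predict its accuracy.

3) The third is tolerance. A service provider needs only a reasonably good ensemble. Known combinatorial lower bounds for dependent arms use gaps that are exponentially small in the ensemble size, or whose dependence on that size is unspecified [5], [6]. They leave room for fast approximate learning.

We show that these three advantages together do not suffice. The contributions are as follows.

1) We hide an accurate ensemble from member-level feedback. With $k$ accelerators, $k$ large and odd, and one DNN from each, one ensemble has accuracy $1-\eta$. All ensembles that share at most $d=\Theta(\eta^{16}k/\ln^{17}k)$ members with it have exactly the same joint distribution of votes, and this distribution can have majority accuracy below $\eta$ (Theorem 1).

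2) In the same setting, with $m\ge(ek/d)^2$ DNNs per accelerator, every learner has an instance on which it is nearly useless for $m^{d/2}$ rounds (Theorem 2). For fixed $\eta$, this determines the logarithm of the worst-case learning time up to a factor $\operatorname{polylog}k$.

3) We examine servers that may run any $R\ge k$ of their $M$ DNNs per task. For fixed $\eta$, large $k$, and a suitable $M$, competing with ensembles of size $k$ still needs $M^{\Omega(\ln k/\ln\ln k)}$ rounds (Theorem 3). This complementary result uses known techniques.

The rest of this paper is organized as follows. Section II discusses earlier work, and Section III defines the model. Section IV constructs the hard instances and derives the regret bound. Section V relaxes the constraint, and Section VI concludes. The Appendix proves the main lemma.

## II. RELATED WORK

### A. ENSEMBLE FORMATION AND DIVERSITY

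Kuncheva and Whitaker [2] compared diversity measures and found their relation to ensemble accuracy to be weak in practice. The work [1] avoids such heuristics by learning the utility directly. Its regret bounds are sublinear in the horizon, but they do not display their dependence on the ensemble size. Neoh et al. [3] study committee selection from binary and pairwise feedback, where a committee is valued through its best member.

Our results concern majority voting. They apply to every learner, whatever statistics or utility model it uses.

### B. COMBINATORIAL BANDITS WITH DEPENDENT ARMS

Member-level feedback is known as semi-bandit feedback. Chen et al. [4] obtain polynomial regret for monotone nonlinear rewards with independent arms.

The two closest lower bounds are [5] and [6]. Simchowitz, Jamieson, and Recht [5] study the maximum of $k$ dependent arms. They force a search over all subsets even with semi-bandit feedback, but with a gap exponentially small in $k$. They ask whether moderate gaps make the problem easier. We answer the analogous question for majority voting, not for the maximum.

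Chen, Han, and Wang [6] treat nonlinear functions of a sum when only the reward is observed. They hide the optimal set by a duality argument, and leave the dependence of their constant on $k$ open. We also use duality, but we hide the whole vote vector and obtain a gap close to one. Planting a dependence among independent fair votes cannot achieve this, because $d$-wise independence already fixes their majority accuracy to within $\tilde O(1/\sqrt d)$ [7].

Several tools are borrowed. Repairing a distribution by mixing in a small component goes back to Alon, Goldreich, and Mansour [8]. Lemma 4 is a variant of the hypercontractive level inequalities [9], which were applied to such repairs in [10]. Lemma 5 is a weighted Markov inequality of the kind studied in [11]. Section V uses the parity approximation of [12], in the manner of Daniely [13].

## III. ENSEMBLE FORMATION ON PARALLEL ACCELERATORS

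### A. IMPLEMENTATION SCENARIO

A server has $k\ge3$ accelerators, with $k$ odd. Each stores $m\ge2$ DNNs. The accelerators work in parallel, and the deadline allows one inference on each. This is the DEF problem of [1] in which the delay of an ensemble is the largest number of members placed on one accelerator.

An ensemble is *feasible* if it has at most one DNN per accelerator, and *full* if it has exactly one. We identify full ensembles with vectors $Y\in[m]^k$. The *overlap* of two ensembles is their number of common DNNs.

### B. VOTES AND FEEDBACK

Tasks are independent and identically distributed, with binary labels. Let $x_{j,i}\in\{0,1\}$ indicate that DNN $i$ on accelerator $j$ is correct. These bits may be arbitrarily dependent. In all our instances the label is uniform and independent of $x$, and the task context is constant.

The *vote vector* of a full ensemble is $(x_{j,Y_j})_{j\le k}$. Its utility is

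$$u(Y)=\Pr\Big[\sum_{j=1}^k x_{j,Y_j}>k/2\Big].$$

### C. DNN ENSEMBLE FORMATION PROBLEM

In each of $T$ rounds, a learner runs a feasible ensemble on a new task. It may choose the members one after another, using the outputs seen so far. It then predicts by any rule and receives the true label. The learner may be randomized, and its computation is unlimited.

Its *average accuracy* is its expected fraction of correct predictions. Its *regret* is $T\max_Yu(Y)$ minus its expected number of correct predictions.

## IV. HIDING AN ACCURATE ENSEMBLE FROM MEMBER-LEVEL FEEDBACK

We first encode task distributions as polynomials. We then make one ensemble accurate and cancel the information that this leaks.

### A. TASK PATTERNS

Fix a full ensemble $Y^*$. On each task, every accelerator $j$ is in one of five states. Each state has a linear form in variables $y,z,v$, where $a=(y+z)/2$.

| State | DNN $Y_j^*$ | Other DNNs on $j$ | Form |
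|---|---|---|---|
| right | correct | correct | $y$ |
| wrong | incorrect | incorrect | $z$ |
| coin | fair coin | fair coins | $a$ |
| up | correct | fair coins | $a+v$ |
| down | incorrect | fair coins | $a-v$ |

All coins are independent. Put $h=(k-1)/2$ and $A=(1+y)^2/(4y)$, and let $W$ be a formal variable.

**Definition 1 (Patterns and Silence).** A *pattern* is a polynomial

$$y^c(A+W)^p(A-W)^{p'},\qquad c\in\mathbb Z,\quad p,p'\in\mathbb Z_{\ge0},\quad |c|+p+p'\le h.$$

Let $\mathcal C$ be the cone of nonnegative combinations of patterns. The *mass* of an element is its value at $(y,W)=(1,0)$, which is the sum of its weights. A polynomial in $\mathbb R[y,y^{-1},W]$ is *$d$-silent* if its coefficients of $W^1,\dots,W^d$ vanish.

An element $\Gamma\in\mathcal C$ of mass one, written as a mixture of patterns, defines a task distribution through Algorithm 1.

**Algorithm 1.** Task Generation

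1. Draw a pattern $(c,p,p')$ according to its weight in $\Gamma$.
2. Take $p$ up states, $p'$ down states, $p+p'+1$ coin states, $h-p-p'+c$ right states, and $h-p-p'-c$ wrong states.
3. Assign these $k$ states to the accelerators in uniformly random order.
4. Draw $x$ according to the table.

**Lemma 1 (Silent Mixtures).** The number of correct votes of $Y^*$ has generating function

$$\tfrac{1+y}{2}\,y^h\,\Gamma\big(y,(y-y^{-1})/4\big).\tag{1}$$

Suppose $\Gamma$ is $d$-silent. Then all full ensembles of overlap at most $d$ with $Y^*$ have the same vote distribution $Q$. It is the exchangeable distribution whose number of correct votes has generating function

$$\tfrac{1+y}{2}\,y^h\,\Gamma(y,0).\tag{2}$$

In particular, $Q$ does not depend on $Y^*$.

*Proof.* For each pattern, multiply the forms of its $k$ states. Average these products with the weights of $\Gamma$. This gives a homogeneous polynomial $\Pi(y,z,v)$ of degree $k$. At $z=1$ we have $a(a\pm v)=y(A\pm av/y)$, so

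$$\Pi(y,1,v)=a\,y^h\,\Gamma(y,av/y).$$

Let $\widetilde\Pi$ be the symmetric $k$-linear form associated with $\Pi$. It depends linearly on $\Pi$. For a product of linear forms, it is the average over all assignments of the factors to the $k$ arguments. For a full ensemble $Y$, define

$$\xi_j=\big(s_j,\ 1,\ \mathbf 1\{Y_j=Y_j^*\}(s_j-1)/2\big).$$

In every state, the form of that state evaluated at $\xi_j$ equals $\mathbb E\,s_j^{x_{j,Y_j}}$. Hence

$$\mathbb E\prod_js_j^{x_{j,Y_j}}=\widetilde\Pi(\xi_1,\dots,\xi_k).$$

Taking $Y=Y^*$ and all $s_j=y$ gives (1).

If $\Gamma$ is $d$-silent, each monomial of $\Pi$ contains either no $v$ or at least $d+1$ factors $v$. When the overlap is at most $d$, at most $d$ arguments have a nonzero third coordinate, so monomials of the second kind contribute zero. Monomials of the first kind give a symmetric expression that is independent of $Y$ and $Y^*$. Setting all $s_j=y$ gives (2). □

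### B. TYPICAL TASKS AND THEIR REPAIR

Let $\delta\in(0,1)$, and let $d\ge1$ be an integer. Set

$$w=\lceil(\ln k/\delta)^4\rceil,\qquad n=w^2,\qquad N=dw^4,\qquad\theta_0=1/(\delta w),$$

and assume that

$$100\,d\,w^4\ln k\le k.\tag{3}$$

Write $A^N=\sum_\ell b_N(\ell)y^\ell$, so that $b_N(\ell)=4^{-N}\binom{2N}{N+\ell}$. With $\operatorname{sinc}s=(\sin s)/s$, define

$$\varphi(y)=\frac1Z\sum_{|\ell|\le N}b_N(\ell)\operatorname{sinc}^2(\ell/w)\,y^\ell,$$

where $Z$ makes $\varphi(1)=1$. This is the generating function of a symmetric integer variable $X$.

The numbers $b_N(\ell)$ decrease with $|\ell|$. The terms with $|\ell|\le w$ therefore give $Z\ge w\,b_N(w)$. Since $\operatorname{sinc}^2(\ell/w)\le w^2/\ell^2$, we obtain

$$\Pr[|X|>s]\le4w/s\qquad(s\ge w).\tag{4}$$

For an integer $c$ with $|c|\le w^2$, the typical tasks are described by

$$F_c=y^c\,\varphi\,A^n(A+\theta_0W)^n.$$

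Both $A$ and $A+\theta_0W$ are convex combinations of $A\pm W$. Thus $F_c\in\mathcal C$, and it has mass one.

On these tasks the number of correct votes fluctuates on the scale $w$, while $Y^*$ gains $w/(2\delta)$ votes on average. A learner could find $Y^*$ one member at a time from $F_c$ alone. The main lemma says that rare additional tasks remove this possibility.

**Lemma 2 (Repair).** There is an absolute constant $C$ such that the following holds for all sufficiently large odd $k$. Under (3), for every integer $|c|\le w^2$, some $G\in\mathcal C$ of mass at most $C\delta$ makes $F_c+G$ $d$-silent.

*Proof.* See the Appendix. □

The identity behind the repair is $A=\frac12(A+W)+\frac12(A-W)$. A random shift made with right and wrong states looks the same as one made with up and down states of random direction. A learner with one DNN per accelerator cannot tell which of the two occurred.

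**Theorem 1 (Hidden Ensemble).** There is an absolute constant $c_0>0$ with the following property. Let $k\ge3$ be odd, $m\ge2$, and $\eta\in(0,1/2)$. Suppose

$$d=\big\lfloor c_0\,\eta^{16}k/\ln^{17}k\big\rfloor\ge1.$$

There are a distribution $Q$ on $\{0,1\}^k$ and, for every full ensemble $Y^*$, a task distribution such that:

1) $u(Y^*)\ge1-\eta$;

2) every full ensemble of overlap at most $d$ with $Y^*$ has vote distribution exactly $Q$.

Moreover, $Q$ can be chosen to have either one of these properties:

(a) it is within total variation distance $\eta$ of its image under complementing all bits;

(b) it has a majority of ones with probability at most $\eta/2$.

*Proof.* Take $\delta=\eta/C'$ for a large absolute constant $C'$. If $c_0$ is small enough, then (3) holds, and $d\ge1$ forces $k$ to be large enough for Lemma 2.

Choose $c=0$ for (a), and $c=-\lfloor w/(4\delta)\rfloor$ for (b). Let $G$ be given by Lemma 2, and let $\mu\le C\delta$ be its mass. Use $\Gamma=(F_c+G)/(1+\mu)$. Lemma 1 gives property 2.

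Consider the component $F_c$, whose weight is at least $1-\mu$. By (1) and (2), its number of correct votes is

$$h+B+c+X+S.$$

Here $B$ is a fair bit, and $S$ is a sum of $2n$ independent variables in $\{-1,0,1\}$ with total variance at most $w^2$. The mean of $S$ is $w/(2\delta)$ in (1) and zero in (2). By (4) and Chebyshev's inequality, both $|X|$ and $|S-\mathbb ES|$ are at most $w/(10\delta)$ with probability $1-O(\delta)$.

On this event, the integer $c+X+S$ is positive in (1) for either choice of $c$. This proves property 1. For the second choice of $c$, it is negative in (2), which proves (b).

For $c=0$, this component of $Q$ is exchangeable, and its count is symmetric about $k/2$. It is therefore invariant under complementing. The remaining weight is at most $\mu$, which proves (a). □

### C. REGRET ANALYSIS

We use a standard comparison with a reference distribution. Given task distributions $D_\sigma$ and a reference $D_0$, call a feasible set of DNNs *revealing for $\sigma$* if its outputs and the label have different joint distributions under $D_\sigma$ and $D_0$.

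**Lemma 3.** Suppose that, for a random $\sigma$, each fixed feasible set is revealing with probability at most $p$. For every learner, there is a $\sigma$ under which its average accuracy exceeds its average accuracy under $D_0$ by at most $Tp$.

*Proof.* Fix the learner's random bits. A transcript with no revealing round has the same probability under $D_\sigma$ and $D_0$. This remains true when members are chosen sequentially, because the transcript determines those choices.

The total variation distance between the two transcript distributions is thus at most the $D_0$-probability of a revealing round. Its mean over $\sigma$ is at most $Tp$. The fraction of correct predictions is a $[0,1]$-valued function of the transcript. Averaging over the random bits finishes the proof. □

**Theorem 2 (Regret Lower Bound).** Under the assumptions of Theorem 1, let $m\ge(ek/d)^2$ and $T\le m^{d/2}$.

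(a) For every learner, there is a task distribution with $\max_Yu(Y)\ge1-\eta$ on which its average accuracy is at most $1/2+\eta$.

(b) For every learner that always predicts by the majority of a full ensemble, there is such a distribution on which its average accuracy is at most $\eta$.

The regret is therefore at least $(1/2-2\eta)T$ and $(1-2\eta)T$, respectively.

*Proof.* Use the corresponding case of Theorem 1, with $Y^*$ uniform in $[m]^k$. For the reference, draw a vector from $Q$ and give its $j$-th bit to every DNN on accelerator $j$.

A feasible ensemble of overlap at most $d$ extends to a full ensemble with the same overlap, so it is not revealing. Hence we may take

$$p=\binom{k}{d+1}m^{-(d+1)}\le m^{-(d+1)/2}.$$

This gives $Tp\le m^{-1/2}\le d/(ek)\le\eta/2$.

In case (a), the reference distributions of the outputs under the two labels are within total variation distance $\eta$. Every prediction rule therefore has accuracy at most $1/2+\eta/2$. In case (b), every full majority has reference accuracy at most $\eta/2$. Apply Lemma 3. □

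*Tightness.* Running Exp3 with one arm per full ensemble gives regret $O(\sqrt{T\,m^kk\ln m})$ [14]. Fix $\eta=0.1$ and let $m\ge(ek/d)^2$, which is polylogarithmic in $k$. The worst-case number of rounds needed to reach average regret $0.1$ then lies between

$$m^{\Omega(k/\ln^{17}k)}\qquad\text{and}\qquad O(m^kk\ln m).$$

For the smallest such $m$, the pool has $M=km$ DNNs and the lower bound is $2^{M/\operatorname{polylog}M}$. Any regret bound of the form $C(k,m)\sqrt T$ that is valid for all distributions must have $C(k,m)=\Omega(m^{d/4})$.

*Diversity.* Any $d$ members of a full ensemble extend to a full ensemble of overlap at most $d$ with $Y^*$. In case (b) of Theorem 1, all full ensembles therefore have identical joint distributions on every $d$ positions. Their accuracies nevertheless range from at most $\eta/2$ to at least $1-\eta$. No score built from an ensemble's statistics of order at most $d$ separates them.

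*Similarity.* Under $F_c$, at most $4w^2+1$ randomly placed accelerators are in states other than right or wrong. Two full ensembles that differ in $s$ positions thus have utilities within $(4w^2+1)s/k+\eta$. So the hard instances satisfy, up to the slack $\eta$, a Lipschitz condition like the one behind NeuE-S.

*Deadlines.* Read the accelerators as $k$ stages of a route, each with $m$ parallel links of delay $1-x_{j,i}$. Under the assumptions of Theorem 2(b), some route meets the deadline $(k-1)/2$ with probability $1-\eta$. A learner that observes every delay on its route can still be held to an expected on-time fraction of $\eta$.

## V. RELAXING THE ONE-DNN-PER-ACCELERATOR CONSTRAINT

Section IV relies on the learner being unable to compare DNNs on the same accelerator during a task. We now let it run any $R$ DNNs from a pool of $M$, where $R$ may greatly exceed the size of the competing ensemble. The bound becomes weaker, but it still excludes a polynomial learning time.

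**Theorem 3 (Size Constraint).** For every $\eta\in(0,1/2)$ there is $c_\eta>0$ with the following property. For all sufficiently large $k$ and every $R\ge k$, there is a pool size $R\le M\le R^{O(\ln k)}$ such that, whenever

$$T\le M^{c_\eta\ln k/\ln\ln k},$$

every learner running at most $R$ DNNs per task has an instance on which:

1) some majority of at most $k$ DNNs has accuracy at least $1-\eta$;

2) the learner's average accuracy is at most $1/2+\eta$.

*Proof.* Let $r$ be the largest odd integer with $(2r^2)^r\le k$. Let $t$ be the largest odd integer at most $r^2/(2\ln(4/\eta))$. Put $\nu=(rR)^2$ and $M=\nu^{r+1}$.

Encode correctness by $\pm1$, and draw $g\in\{\pm1\}^\nu$ for each task. For every signed monomial in $g$ of odd degree at most $r$, include $k$ DNNs whose correctness is that monomial. This uses at most $2k\nu^r\le M$ DNNs. Fill the pool with duplicates.

Under the reference distribution, $g$ is uniform. Negating $g$ negates every correctness bit, so every learner has accuracy $1/2$. For a $t$-subset $U\subseteq[\nu]$, let $D_U$ condition on $\prod_{i\in U}g_i=1$.

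Put $s=\sum_{i\in U}g_i$ and

$$P(s)=\pm\prod_{|\ell|\le(r-1)/2}(s-2\ell).$$

Both $\operatorname{sign}P(s)$ and $\prod_{i\in U}g_i$ alternate along the odd integers $s\in[-r,r]$. Choose the leading sign so that they agree there. Hoeffding's inequality gives

$$\Pr_{D_U}[P(s)\le0]\le4e^{-r^2/(2t)}\le\eta.$$

The multilinear expansion of $P$ has only odd-degree monomials. Its coefficients are integers of total absolute value at most $(t+r)^r\le k$. Thus $P(s)$ is the vote margin of an ensemble of at most $k$ DNNs, which proves 1).

A set of $R$ DNNs involves at most $rR$ coordinates of $g$. It is revealing only if these include all of $U$. For uniform $U$, this has probability at most $(rR/\nu)^t=\nu^{-t/2}$. Lemma 3 proves 2) for $T\le\nu^{t/4}=M^{t/(4r+4)}$ and large $k$. Finally, $t/(4r+4)=\Omega_\eta(\ln k/\ln\ln k)$. □

## VI. CONCLUSION

This paper determines the worst-case cost of forming a majority-vote ensemble with one DNN per accelerator, up to polylogarithmic factors in the exponent. For $m\ge\operatorname{polylog}k$, observing every vote and accepting a large constant loss still leaves a search of length $m^{k/\operatorname{polylog}k}$. Fast guarantees in this setting must therefore rest on assumptions about how the DNNs' errors depend on one another.

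We make no claim that trained DNNs resemble the hard instances. We also do not prove an exponential bound under a plain size constraint, or when the hidden ensemble is perfectly accurate. Whether such bounds hold is left open.

## APPENDIX: PROOF OF LEMMA 2

Throughout, $k$ is sufficiently large and $C_1,C_2,\dots$ are absolute constants. A *kernel* is a Laurent polynomial in $y$ with nonnegative coefficients summing to one. Its *radius* is its largest absolute exponent. We use the standard bounds $1/(2\sqrt L)\le b_L(0)\le1/\sqrt L$ for $L\ge1$.

Set

$$n_0=dw^2,\qquad K_0=\lceil dw^4\ln k\rceil,\qquad K_1=\lceil w^4/\ln^2k\rceil.$$

By (3), each of $N$, $n_0$, $K_0$, $K_1$, and $|c|+2n$ is at most $k/50$. All patterns used below therefore satisfy the size restriction in Definition 1.

### A. DUALITY

Let $\Lambda$ be a linear functional on $\mathbb R[y,y^{-1},W]$ such that

$$\Lambda=0\ \text{ on $d$-silent polynomials},\qquad\Lambda\ge-1\ \text{ on patterns}.\tag{5}$$

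It suffices to prove $\Lambda(F_c)\le C\delta$ for every such $\Lambda$.

Indeed, modulo the $d$-silent polynomials, the elements of $\mathcal C$ of mass at most $C\delta$ form a polytope containing zero. Suppose $-F_c$ lies outside it. A separating functional can then be scaled to be at least $-C\delta$ on the polytope and less than $-C\delta$ at $-F_c$. It satisfies (5) and has $\Lambda(F_c)>C\delta$.

Fix $\Lambda$ as in (5). The functional $\text{mass}+\Lambda$ is nonnegative on $\mathcal C$. Consequently, if $H_1,H_2\in\mathcal C$ have mass one and $\kappa H_2-H_1\in\mathcal C$, then

$$0\le1+\Lambda(H_1)\le\kappa\,(1+\Lambda(H_2)).\tag{6}$$

### B. TWO INEQUALITIES

For a kernel $P$ of radius at most $h-K$, define

$$q(\sigma)=1+\Lambda\Big(P\prod_{j=1}^K(A+\sigma_jW)\Big),\qquad\sigma\in\{\pm1\}^K.$$

Expectations and norms refer to uniform $\sigma$. By (5), $q\ge0$ and $\mathbb Eq=1$. Each Fourier coefficient of $q$ at level $i\ge1$ equals $\Lambda(PA^{K-i}W^i)$.

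**Lemma 4.** Suppose $\|q\|_2\le e^D$. For $1\le L\le K$, $|\theta|\le1$, and $r\ge2$,

$$1+\Lambda\big(PA^{K-L}(A+\theta W)^L\big)\le\exp\Big(\frac{2D}{r}+\frac{r\theta^2L^2}{2K}\Big).$$

*Proof.* The left side is $\mathbb E[qg]$, where $g$ is the average of $\prod_{j\in I}(1+\theta\sigma_j)$ over all $L$-subsets $I$. The level-$i$ coefficients of $g$ equal $\theta^i\binom Li/\binom Ki$.

The hypercontractive inequality [9] states that $\|g\|_r^2\le\sum_S(r-1)^{|S|}\hat g(S)^2$. Hence

$$\|g\|_r^2\le\sum_i(r\theta^2)^i\,\frac{L^i}{i!}\Big(\frac LK\Big)^i\le e^{r\theta^2L^2/K}.$$

Interpolation gives $\|q\|_{r/(r-1)}\le\|q\|_1^{1-2/r}\|q\|_2^{2/r}\le e^{2D/r}$. Apply Hölder's inequality. □

**Lemma 5.** Let $f(\theta)=\sum_if_i\theta^i$ be a real polynomial of degree at most $d\le k$. If $|f(\theta)|\le Be^{7d|\theta|}$ on $[-1,1]$, then

$$|f_i|\le B\,(C_1d\ln k/i)^i\qquad(1\le i\le d).$$

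*Proof.* Chebyshev's extremal inequality [15] gives $|f(\theta)|\le Be^{7d}(2|\theta|)^d$ for real $|\theta|\ge1$. Together with the hypothesis, this yields

$$\ln|f(\theta)/B|\le12d\ln(1+|\theta|)\qquad(\theta\in\mathbb R).$$

For a polynomial, $\ln|f|$ at a nonreal point is at most the Poisson integral of its values on the real line. Let $V$ be a standard Cauchy variable. For $|\zeta|=\rho\le1$ we obtain

$$\ln|f(\zeta)/B|\le12d\big(\rho+\mathbb E\ln(1+\rho|V|)\big)=O\big(d\rho\ln(e/\rho)\big).$$

The last estimate follows by splitting the integral at $|V|=1/\rho$. For $\rho=i/(d\ln k)$, the right side is $O(i)$. Cauchy's coefficient estimate on this circle proves the claim. □

### C. A COARSE BOUND AT EVERY ORDER

We show that, for every kernel $P$ of radius at most $k/10$ and every $i\ge1$,

$$|\Lambda(P\varphi W^i)|\le2k^3\gamma^i,\qquad\gamma=C_1\ln k/w^2.\tag{7}$$

First apply Lemma 4 to the kernel $y^\ell$, where $|\ell|\le k/5$, with $K=K_0$. Since $q\ge0$ and $\mathbb Eq=1$, all its Fourier coefficients have absolute value at most one. They vanish above level $d$. Thus $\|q\|_2^2\le(K_0+1)^d$, and we may take $D=d\ln k$.

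For $1\le L\le n_0$, choose $r=2Dw^2/L\ge2$ and $\theta=\pm1$. The bound in Lemma 4 is then at most $e^{2L/w^2}$. The constant coefficient of $A^{K_0-L}$ is at least $1/k$, so (6) gives

$$|\Lambda(y^\ell(A\pm W)^L)|\le k\,e^{2L/w^2}\qquad(0\le L\le n_0).\tag{8}$$

The case $L=0$ is immediate from (5).

Next we use $\varphi$ to replace $A$ by $1$. Let $\tau$ be the sum of two independent uniform variables on $[-1/w,1/w]$. Its characteristic function is $\operatorname{sinc}^2(\cdot/w)$, and $A(e^{\mathrm it})=\cos^2(t/2)$. Therefore

$$\varphi(e^{\mathrm it})=Z^{-1}\,\mathbb E\cos^{2N}\big((t-\tau)/2\big),\qquad Z\ge b_N(0)\ge1/k.$$

For $|t|\le4/w$, we have $|\varphi|\le1$ and $|1-A|\le4/w^2$. For $4/w\le|t|\le\pi$, we have $|1-A|\le1$ and

$$|\varphi|\le k\cos^{2N}(1/w)\le k\,e^{-n_0}.$$

For $j\le n_0$, the Laurent polynomial $\varphi(1-A)^j$ has at most $k$ coefficients. Each is bounded by its maximum modulus on the unit circle. The sum of their absolute values is therefore at most

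$$k\big((4/w^2)^j+ke^{-n_0}\big).$$

Multiplication by $P$ does not increase this sum. Expand

$$(1\pm W)^L=\sum_j\binom Lj(1-A)^j(A\pm W)^{L-j}$$

and apply (8). For $L\le n_0$,

$$|\Lambda(P\varphi(1\pm W)^L)|\le k^2e^{2L/w^2}\big((1+4/w^2)^L+k2^Le^{-n_0}\big)\le2k^3e^{6L/w^2}.$$

Now consider $f(\theta)=\Lambda(P\varphi(1+\theta W)^{n_0})$, which has degree at most $d$. For $|\theta|\le1$, write

$$1+\theta W=(1-|\theta|)+|\theta|(1\pm W)$$

and expand binomially. This gives

$$|f(\theta)|\le2k^3\big(1+|\theta|(e^{6/w^2}-1)\big)^{n_0}\le2k^3e^{7d|\theta|}.$$

The $i$-th coefficient of $f$ is $\binom{n_0}{i}\Lambda(P\varphi W^i)$, and $\binom{n_0}{i}\ge(dw^2/i)^i$. Lemma 5 proves (7) for $i\le d$. For $i>d$, the left side of (7) is zero.

### D. A BOUND ON A SHORT INTERVAL

Define

$$\psi(\theta)=\Lambda\big(y^c\varphi A^n(A+\theta W)^n\big).$$

Then $\psi(0)=0$, $\psi\ge-1$ on $[-1,1]$, and $\psi(\theta_0)=\Lambda(F_c)$.

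Apply Lemma 4 again, now with the kernel $y^c\varphi$ and $K=K_1$. Parseval's identity and (7) give

$$\|q\|_2^2\le4k^6(1+\gamma^2)^{K_1}\le4k^6e^{2C_1^2}\le k^8.$$

Take $D=4\ln k$, $r=8\ln k$, and $L=n$. With $\theta_1=(\ln k)^{-3/2}$, we obtain

$$1+\Lambda\big(y^c\varphi A^{K_1-n}(A+\theta W)^n\big)\le e^5\qquad(|\theta|\le\theta_1).$$

For $0\le\ell\le L$, the ratio $b_L(\ell+1)/b_L(\ell)=(L-\ell)/(L+\ell+1)$ increases with $L$. Since $K_1-n\ge n$, the ratio $b_n(\ell)/b_{K_1-n}(\ell)$ is largest at $\ell=0$. There it is at most $2\sqrt{K_1/n}\le3w/\ln k$.

Thus $A^n\le(3w/\ln k)A^{K_1-n}$ coefficientwise. By (6),

$$|\psi(\theta)|\le3e^5\,w/\ln k\qquad(|\theta|\le\theta_1).\tag{9}$$

### E. COMPLETING THE PROOF

The $i$-th coefficient of $\psi$ is $\binom ni\Lambda(y^c\varphi A^{2n-i}W^i)$. By (7), its absolute value is at most $2k^3(C_1\ln k)^i$. For large $k$ we have $C_1\theta_1\ln k\le1/e$.

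Let $\psi_J$ be the Taylor polynomial of $\psi$ of degree $J=\lceil4\ln k\rceil$. Summing the geometric tail gives

$$|\psi-\psi_J|\le2/k\qquad\text{on }[-\theta_1,\theta_1].$$

Bernstein's inequality [15] states that a polynomial of degree $J$ bounded by one on $[-1,1]$ has derivative at most $J/\sqrt{1-s^2}$ in absolute value at $s$. Apply it twice, on nested intervals, to $\psi_J$ and the bound (9). On $[-\theta_1/2,\theta_1/2]$ this gives

$$|\psi_J''|=O\Big(\frac{J^2}{\theta_1^2}\cdot\frac w{\ln k}\Big)=O(w\ln^4k).$$

Hence, with $H=C_2w\ln^4k$ for some $C_2\ge1$,

$$|\psi(\theta)-\psi'(0)\theta|\le H\theta^2+2/k\qquad(|\theta|\le\theta_1/2).\tag{10}$$

Both $H^{-1/2}$ and $\theta_0$ are at most $\theta_1/2$. Use $\psi\ge-1$ in (10) at the two points $\theta=\pm H^{-1/2}$. This yields $|\psi'(0)|\le3\sqrt H$.

Finally,

$$\theta_0\sqrt H=\frac{\sqrt{C_2}\,\ln^2k}{\delta\sqrt w}\le\sqrt{C_2}\,\delta,$$

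and (3) implies $2/k\le\delta$. Applying (10) at $\theta_0$ gives

$$\Lambda(F_c)\le3\sqrt{C_2}\,\delta+C_2\delta^2+\delta\le C\delta.$$

This proves Lemma 2. □
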